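# The Hamming Distance Needed to Match m Outputs of a Network on Log-Concave Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shamir, Safran, Ronen and Dunkelman argued heuristically that about $m$ input coordinates control all $m$ outputs of a neural network, whatever its depth or training, if the new values may be unbounded. We study the same question when the modified input must stay in the support of the data. Let the data be log-concave on $\mathbb R^n$, with a covariance matrix of condition number at most $\kappa\le n$. We prove that every continuous network with $m\le n$ outputs has an output vector to which all but a $1/n$ fraction of the inputs can be mapped *exactly* by changing $O((\kappa mn^2)^{1/3}\log n)$ coordinates. This vector is determined by the network and the data. The same budget allows targeted attacks on every classifier with $2^m$ classes, except for target classes of total probability at most $1/n$. For $m\le n/2$, both bounds are tight up to a factor $O(\log^2 n)$ whenever they are below $n$. The number $m$ survives in a weaker form: an $n^{-O(m)}$ fraction of the inputs reach the common output with only $m$ changes.

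## 1 Introduction

Adversarial examples were discovered by Szegedy et al. [2]. Shamir, Safran, Ronen and Dunkelman [1] asked which parameters determine how many input coordinates an attacker has to change. Their answer was the number $m$ of outputs: matching an output vector means solving $m$ equations, so about $m$ free variables should suffice. They supported this with a path-following algorithm and an experiment. They left open whether the algorithm terminates, and what happens when the modified values must remain bounded.

Their proposal goes further than the usual explanation by concentration of measure in two respects. It assumes no independence between pixels. It also matches the entire output vector, although the inputs with a given output usually form a set of measure zero. In this paper we prove a theorem with both features, for arbitrary trained weights, and we show that its bound is nearly optimal.

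Our assumption is on the data. We call a distribution $\mu$ on $\mathbb R^n$ *$\kappa$-conditioned* if it has a log-concave density and $I\preceq\operatorname{Cov}(\mu)\preceq\kappa I$, where $1\le\kappa\le n$. Examples are correlated Gaussians and uniform distributions on convex bodies, such as the bounded cells of a hyperplane arrangement, provided that their covariance lies in this range. An input is *valid* if it belongs to the support of $\mu$. Throughout, $X$ and $X'$ are independent samples from $\mu$, and $n$ exceeds a suitable absolute constant. The letters $C,c$ denote positive absolute constants, and $|\cdot|$ is the Euclidean norm. The budget of our attacks is

$$\|z-x\|_0\le C(\kappa mn^2)^{1/3}\log n,\qquad \|z-x\|_1\le C(\kappa mn)^{1/2}\log n. \tag{1}$$

Our main result (Theorem 2) concerns any continuous map $F$ with $m\le n$ outputs. It gives a vector $y$ such that almost all inputs $x$ have a valid $z$ with $F(z)=y$ within the budget (1). In particular, two unrelated inputs can typically be modified so that the network cannot distinguish them at all. Depth, width and Lipschitz constant do not appear in the bound.

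The attacker does not choose this $y$, and Section 4 shows that in general such a choice is impossible. The attacker can, however, choose among $2^m$ classes, apart from a family of total probability at most $1/n$ (Theorem 3). The attacker can also copy the exact output of a typical input, if the network satisfies a quantitative form of the general position assumption of [1]. The bound then depends logarithmically on the quality of that assumption (Corollary 1).

Theorem 1 shows that $(\kappa mn^2)^{1/3}$ is the right order in the worst case, up to logarithms. Our results are existence statements, and we give no efficient attack.

### 1.1 Related Work

One line of work proves that networks with random weights have small Euclidean adversarial perturbations [3, 4, 5]. Another treats arbitrary classifiers by concentration of measure [6, 7, 8, 9]. For independent coordinates, it shows that a class of probability $2^{-m}$ is within $O(\sqrt{mn})$ changes of most inputs [7, 8]. These arguments say nothing about targets of measure zero, and Theorem 1 shows that the bound $\sqrt{mn}$ fails for dependent coordinates.

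For dependent coordinates, the closest results come from the analysis of Gibbs samplers. The entropy contraction of Ascolani, Lavenant and Zanella [10] yields Hamming concentration for strongly log-concave densities whose potential has a Lipschitz gradient. This excludes distributions with a boundary. One-step expansion of general convex bodies is studied in [11, 12, 13]. To our knowledge, these works give no bound below $n$ for the distances considered here.

The model for our exact statement is Gromov's waist inequality [14]: every continuous map from Gaussian space to $\mathbb R^m$ has a fiber whose Euclidean neighborhoods are as large as those of a subspace of codimension $m$. See [15] for extensions. Theorem 2 is a waist inequality for the Hamming metric and log-concave measures. We know of no earlier published result of this kind.

We borrow several ideas. The lower bound combines the cell counting used in [1] with the $\varepsilon$-net argument [16]. The interpolation in Lemma 1 is modelled on necklace splitting [17]. Lemma 5 follows a diffusion as Otto and Villani do [18], and Kook and Vempala [13] also analyze coordinate moves through divergences of vector fields. A restriction theorem of the type of Lemma 2 appears in [19, Section 10], and we include a short proof of the version we need. We use three recent preprints [20, 21, 22] as black boxes, and state what we take from them in Section 3.2.

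## 2 Targeted Adversarial Examples in Linear Partitions of a Box

We begin with linear maps and hyperplane arrangements. With unbounded values, $m$ coordinates suffice for any linear map of rank $m$. Inside a rotated box the situation changes. A typical point is close to many facets, and a sparse move cannot avoid all of them.

**Theorem 1.** *Let $1\le m\le n/2$ and $1\le\kappa\le n$, and put $k_0=c\min\{n,(\kappa mn^2)^{1/3}\}/\log n$. There are a $\kappa$-conditioned uniform distribution on a rotated box and a linear map $F:\mathbb R^n\to\mathbb R^m$ with the following properties.*

*(a) For every $y$, with probability at least $3/4$, no valid $z$ with $\|z-X\|_0\le k_0$ satisfies $F(z)=y$.*

*(b) Let the classes be the $2^m$ sign patterns of $F$. With probability at least $1/4$, no valid $z$ with $\|z-X\|_0\le k_0$ is in the class of $X'$.*

*Proof.* Put $k=\lfloor k_0\rfloor$ and $b=k\log n$, so that $b\le cn$. We first find an orthonormal basis $u_1,\dots,u_n$ such that every $k$-sparse unit vector $d$ satisfies:

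1. $|\langle u_j,d\rangle|>c_1/\sqrt n$ for at least $c_1n$ indices $j>n/2$;
2. $\sum_{j\le m}\langle u_j,d\rangle^2\le C(m+b)/n$.

Choose the basis at random. For fixed $d$, the vector $v=(\langle u_j,d\rangle)_j$ is uniform on the sphere. The functions
$$n^{-1/2}\sum_{j>n/2}\min(|v_j|,n^{-1/2})\qquad\text{and}\qquad\Big(\sum_{j\le m}v_j^2\Big)^{1/2}$$
are 1-Lipschitz. The first has mean at least a constant $c_2>0$, and the second has mean at most $\sqrt{m/n}$. The $k$-sparse unit vectors have a net of any fixed precision with $e^{O(b)}$ points. By concentration on the sphere and a union bound, some basis makes the first function at least $c_2/2$, and the second at most $C\sqrt{(m+b)/n}$, for all such $d$. This gives both properties, with $c_1=c_2/4$.

Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[-\sqrt3,\sqrt3]$, and set
$$X=\sqrt\kappa\sum_{j\le m}\xi_ju_j+\sum_{j>m}\xi_ju_j,\qquad F(x)=\kappa^{-1/2}(\langle u_j,x\rangle)_{j\le m}.$$
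For a $k$-sparse unit vector $d$, define
$$R(d)=\{(j,e):\ j>n/2,\ e=\pm1,\ e\langle u_j,d\rangle>c_1/\sqrt n\}.$$
For a fixed support, $R(d)$ is determined by a cell in an arrangement of at most $n+1$ hyperplanes in $\mathbb R^k$. There are therefore at most $n^k(n+2)^k\le e^{3b}$ such sets.

Let $\delta=C_1b/n$. The probability that a given $R(d)$ contains no pair with $e\xi_j\ge\sqrt3-\delta$ is at most $(1-\delta/(2\sqrt3))^{c_1n}\le e^{-5b}$, if $C_1$ is large. Thus, with probability at least $0.99$, every $R(d)$ contains such a pair.

On this event, every $k$-sparse $d$ for which $X+d$ is valid satisfies $c_1|d|/\sqrt n\le\delta$. Property 2 then gives, for small enough $c$,
$$|F(X+d)-F(X)|\le\frac{Cb\sqrt{m+b}}{n\sqrt\kappa}<\frac{\sqrt m}{20}.$$

For (a), a volume estimate gives $\Pr(|F(X)-y|\le\sqrt m/20)\le0.06$.

For (b), each index $j\le m$ has probability at least $0.47$ of satisfying both $|\xi_j|\ge1/10$ and $\xi_j\xi_j'<0$, where $\xi'$ corresponds to $X'$. By Markov's inequality, at least $m/4$ indices do so with probability at least $0.29$. In that case $F(X)$ is at distance at least $\sqrt m/20$ from the target orthant. ∎

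If the cells outside the box are left unlabelled, part (b) also applies to an attacker who uses unbounded values.

The $\ell_1$ bound in (1) is also optimal up to its logarithm. Take $X\sim N(0,\kappa I)$, and let $F$ list the sums of $m$ disjoint blocks of size $\lfloor n/m\rfloor$. If $F(z)=y$, then $\|z-X\|_1\ge\|F(X)-y\|_1$, which is at least $c\sqrt{\kappa mn}$ with constant probability.

## 3 Adversarial Examples in Arbitrary Networks

We now show that no continuous network is substantially harder to attack than the linear example.

**Theorem 2.** *Let $\mu$ be $\kappa$-conditioned, let $1\le m\le n$, and let $F:\operatorname{supp}\mu\to\mathbb R^m$ be continuous. There is $y\in\mathbb R^m$ with the following properties.*

*(a) All inputs $x$ outside a set of probability at most $1/n$ have a valid $z$ that satisfies $F(z)=y$ and (1).*

*(b) The inputs $x$ that have a valid $z$ with $F(z)=y$, $\|z-x\|_0\le m$ and $\|z-x\|_\infty\le1/n$ have probability at least $n^{-Cm}$.*

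In (b), $m$ cannot be replaced by $m-1$. For the projection onto $m$ coordinates, the probability would be zero.

**Theorem 3.** *Let $\mu$ be $\kappa$-conditioned, let $m\ge1$, and partition $\mathbb R^n$ into at most $2^m$ Borel classes. There are a family of classes and a set of inputs, each of probability at least $1-1/n$, with the following property. For every input $x$ in the set and every class in the family, the class contains a valid $z$ satisfying (1).*

We first prove Theorem 2(b) by a topological argument. We then prove a concentration inequality strong enough to reach a set of probability $n^{-Cm}$ from a typical input. Below, $G$ is a standard Gaussian vector in $\mathbb R^n$, and $\gamma$ is its law.

### 3.1 Our Basic Construction

Suppose that no output can be reached from many inputs by $m$ changes. We will construct a continuous rule that assigns to each vector $w$ an input whose output is not $w$. This contradicts Brouwer's theorem.

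**Lemma 1.** *Let $\Omega\subset\mathbb R^n$ be compact and convex, and let $F:\Omega\to\mathbb R^m$ be continuous, with $m\le n$. Let $S:\mathbb R^n\to\mathbb R^n$ be $\Lambda$-Lipschitz, with $S(\mathbb R^n)+[-\tau,\tau]^n\subset\Omega$ and $0<\tau\le\Lambda$. Let $\alpha$ be the law of $S(G)+\tau\zeta$, where $\zeta$ is uniform on $[-1,1]^n$ and independent of $G$. For closed $Q\subset\mathbb R^m$, define*
$$B_Q=\{x\in\Omega:\ \exists z\in\Omega,\ F(z)\in Q,\ \|x-z\|_0\le m,\ \|x-z\|_\infty\le2\tau\}.$$
*Then $\alpha(B_{\{y\}})\ge M^{-5m}$ for some $y$, where $M=\lceil100(n\Lambda/\tau)^4\rceil$.*

*Proof.* Suppose not. The sets $B_Q$ are compact, and they decrease to $B_{\{y\}}$ when $Q$ is a closed ball shrinking to $y$. Hence every $y$ has a neighborhood $Q$ with $\alpha(B_Q)<M^{-5m}$. By compactness, a cube containing $F(\Omega)$ can be divided into congruent subcubes that all satisfy this inequality. After an affine change of the output, we may assume that the large cube is $[0,N]^m$ and that the subcubes are its unit cubes.

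*A random family of inputs.* Attach independent standard Gaussian vectors $G_v\in\mathbb R^n$ to the integer points $v$. For $w$ in a unit cube, set
$$\Gamma(w)=\sum_v\Big(\prod_{j=1}^m\cos\frac{\pi(w_j-v_j)}2\Big)G_v,$$
where $v$ runs over the vertices of that cube. The definitions agree on common faces, and each $\Gamma(w)$ is standard Gaussian. If $w$ and $w'$ lie in the same unit cube, then $\Gamma(w)-\Gamma(w')$ has independent centered Gaussian coordinates of variance
$$2-2\prod_j\cos\frac{\pi(w_j-w_j')}2\le\frac{\pi^2}4|w-w'|^2.$$

Refine the grid to mesh $1/M$ and take its standard triangulation, which has $m!M^m$ simplices in each unit cube. To each vertex $w$ attach the input
$$X_w=S(\Gamma(w))+\Big(1-\frac1{2n}\Big)\tau\zeta_w,$$
where the $\zeta_w$ are independent copies of $\zeta$.

*Interpolation with $m$ mixed coordinates.* Fix an ordering of all the vertices. Consider a simplex with ordered vertices $w_0,\dots,w_m$, and a point $w=\sum_j\lambda_jw_j$ in it. Cut $[0,n]$ into consecutive intervals $I_j$ of lengths $n\lambda_j$, and define
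$$Z(w)_i=\sum_{j=0}^m\operatorname{length}(I_j\cap[i-1,i])\,(X_{w_j})_i.$$
The definitions agree on common faces, so $Z$ is continuous on $[0,N]^m$.

A *hybrid* of the simplex is a vector whose $i$-th coordinate is $(X_{w_{j(i)}})_i$, for some nondecreasing function $j(i)$. A simplex has at most $(n+1)^m$ hybrids. Since there are only $m$ cuts, $Z(w)$ differs from some hybrid in at most $m$ coordinates.

*Bad events.* Call a simplex *small* if $|S(\Gamma(w_j))-S(\Gamma(w_0))|\le\tau/(2n)$ for all $j$. By the variance bound and the choice of $M$, it fails to be small with probability at most
$$m\Pr(|G|^2\ge10nM)\le me^{-2nM}.$$

Condition on all the $G_v$, and suppose that the simplex is small. A fixed hybrid is then uniform on a subcube of $S(\Gamma(w_0))+[-\tau,\tau]^n$ whose relative volume is $(1-1/(2n))^n\ge1/2$. Averaging over the $G_v$, the probability that the simplex is small and this hybrid lies in $B_Q$ is at most $2\alpha(B_Q)$.

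Call a unit cube $Q$ *bad* if one of its simplices is not small or has a hybrid in $B_Q$. This has probability at most
$$M^{2m}(e^{-2nM}+2M^{-5m})\le3M^{-3m}.$$
The event depends only on the variables attached to points of $Q$. It is therefore independent of the family of events for cubes disjoint from $Q$, and at most $3^m$ cubes meet $Q$. Since $e\cdot3^m\cdot3M^{-3m}\le1$, the Lovász local lemma [23] gives an outcome with no bad cube.

For this outcome, $Z$ takes values in $\Omega$, so $F\circ Z$ maps $[0,N]^m$ continuously into itself. Let $w$ be a fixed point, and let $Q$ be a unit cube containing it. Then $F(Z(w))\in Q$. Some hybrid differs from $Z(w)$ in at most $m$ coordinates, and both points lie in one cube of side $2\tau$ inside $\Omega$. This hybrid belongs to $B_Q$, a contradiction. ∎

### 3.2 Potential Obstacles

Two features of log-concave data make it difficult to reach the set found in Lemma 1. The set might lie in an exponential tail of the distribution. Also, the density may have a boundary, which obstructs sparse moves as in Section 2.

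We use the following results. The first is due to Bizeul and Klartag [20, Theorem 1.5, Proposition 2.3 and (44)]. We state it with the dimension-free Kannan–Lovász–Simonovits bound [21] inserted.

**Fact A.** *Let $\mu$ be log-concave, centered and of covariance $I$, and let $X\sim\mu$.*

*(i) Every nonnegative, convex, positively homogeneous function $\ell$ on $\mathbb R^n$ satisfies $\mathbb E\ell(G)\le C\sqrt{\log n}\,\mathbb E\ell(X)$.*

*(ii) Suppose that $\mu$ has compact support, and let $(\mu_r)$ be its stochastic localization. Thus $\mathbb E\mu_r=\mu$, the measure $\mu_r$ is $r$-strongly log-concave, and its mean $a_r$ and covariance $A_r$ satisfy $da_r=A_r\,dB_r$ for a Brownian motion $B$. With probability at least $1-n^{-20}$, we have $A_r\preceq2I$ for all $r\le c/\log n$.*

We say that $\nu$ satisfies $\mathrm{LSI}(\rho)$ if $\int f\log f\,d\nu\le\frac\rho2\int|\nabla f|^2/f\,d\nu$ for all smooth positive probability densities $f$ with respect to $\nu$.

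**Fact B** [22]. *If a centered log-concave probability measure has a density, and all its unit linear functionals are subgaussian with parameter $a$, then it satisfies $\mathrm{LSI}(Ca^2)$.*

#### Removing the tails

**Lemma 2.** *If $\mu$ is $\kappa$-conditioned, there is a compact convex $\Omega\subset\operatorname{supp}\mu$ of diameter at most $2n^3$ with $\mu(\Omega)\ge1-2n^{-4}$, such that $\nu=\mu(\cdot\mid\Omega)$ satisfies $\operatorname{Cov}(\nu)\succeq I/2$ and $\mathrm{LSI}(C\kappa\log n)$.*

*Proof.* Let $\mu^*$ be $\mu$ conditioned on the ball of radius $n^3$ around its mean. This ball has measure at least $1-n^{-4}$, and $\operatorname{Cov}(\mu^*)\preceq2\kappa I$.

Apply Fact A(ii) to the affine image of $\mu^*$ with mean zero and covariance $I$. Let $r=c/\log n$, and let $E$ be the event in that statement. Strong log-concavity gives
$$\int e^{\langle\theta,x\rangle}d\mu_r\le e^{\langle\theta,a_r\rangle+|\theta|^2/(2r)}.$$
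On $E$, the martingale $\langle\theta,a_r\rangle$ has quadratic variation at most $4r|\theta|^2$. Hence $\mathbb E[1_Ee^{\langle\theta,a_r\rangle}]\le e^{2r|\theta|^2}$.

Map the measure $\mathbb E[1_E\mu_r]$ back to the original coordinates. We obtain a measure $\omega\le\mu^*$ of mass at least $1-n^{-20}$ such that
$$\int e^{\langle\theta,x-b\rangle}d\omega\le e^{C\kappa|\theta|^2\log n}\quad\text{for all }\theta,$$
where $b$ is the mean of $\mu^*$.

Among the compact convex subsets of $\operatorname{supp}\mu^*$, choose $\Omega$ to maximize $2\omega(\Omega)-\mu^*(\Omega)$. A maximizer exists by Blaschke's selection theorem and absolute continuity. Comparison with the whole support gives
$$\mu^*(\Omega)\ge2\omega(\Omega)-\mu^*(\Omega)\ge1-2n^{-20}.$$
Removing an open half-space $H$ from $\Omega$ cannot increase the objective, so $\mu^*(\Omega\cap H)\le2\omega(H)$. Thus $\nu(H)\le4\omega(H)$ for every $H$. It follows that $\nu$, after centering, is subgaussian with parameter $C\sqrt{\kappa\log n}$, and Fact B applies.

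Finally, Borell's lemma gives $\mathbb E_\mu\psi^4\le C(\mathbb E_\mu\psi^2)^2$ for every affine function $\psi$. By Cauchy–Schwarz, the complement of $\Omega$ contributes at most a fraction $Cn^{-2}$ of $\mathbb E_\mu\psi^2$. This gives the covariance bound. ∎

From now on, $\nu$ denotes this measure, translated to have mean zero. It satisfies $\mathrm{LSI}(\rho)$ with $\rho=C\kappa\log n\ge1$. Write its density as $p=e^{-V}$, and let $Y\sim\nu$ be independent of $G$.

#### Smoothing the boundary

Let $K=\{V\le\inf V+2n\}$, and let $\ell$ be its gauge function. The standard entropy bound [24] and Jensen's inequality give
$$V(0)\le\mathbb EV(Y)\le\inf V+n.$$
So $0$ is an interior point of $K$, and convexity gives $\ell(x)\le1+(V(x)-\inf V)/n$. Hence $\mathbb E\ell(Y)\le2$.

Apply Fact A(i) after a linear change of variables. Since $\operatorname{Cov}(\nu)\succeq I/2$, Jensen's inequality then gives
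$$\mathbb E\ell(G)\le L/4,\qquad\text{where }L=C\sqrt{\log n}\ge\sqrt{\log n}. \tag{2}$$
In particular, the set $\mathcal G=\{\ell<L\}$ has Gaussian measure at least $3/4$.

For $s>0$, let $\nu_s$ be the law of $Y_s=Y+sG$, with density $p_s=e^{-V_s}$. The function $V_s$ is smooth, and $0\preceq\nabla^2V_s\preceq s^{-2}I$. The next lemma shows that $|\nabla V_s|^2$ is typically of order at most $nL/s$ when $s\ge1/(nL)$. For small $s$ this is much better than the general bound $n/s^2$.

**Lemma 3.** *(a) Every probability measure $\beta$ with relative entropy at most $T$ with respect to $\nu_s$ satisfies*
$$\int|\nabla V_s|^2d\beta\le32(T+nLs+1)/s^2.$$

*(b) If $s_0=1/(nL)$, then $\nu_{s_0}(A)\ge e^{-6}\nu(A)^2$ for every Borel set $A$.*

*Proof.* If $g\in\mathcal G$, then $g/L\in K$. Convexity therefore gives $V((x+sg)/(1+Ls))\le V(x)+2nLs$. In other words,
$$p(x)\le q(x+sg),\qquad\text{where }q(y)=e^{2nLs}p\Big(\frac y{1+Ls}\Big)\text{ and }\int q\le e^{3nLs}. \tag{3}$$

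(a) Let $u=s\nabla V_s(Y_s)=\mathbb E[G\mid Y_s]$. On $\mathbb R^n\times\mathcal G$, inequality (3) bounds the law of $(Y_s,G)$ by the product measure $q(y)\,dy\,d\gamma(g)$. Integrating first in $g$ gives
$$\mathbb E\big[1_{\mathcal G}(G)\,e^{\langle u,G\rangle/2-|u|^2/8}\big]\le e^{3nLs}.$$
Given $Y_s$, the vector $G$ is 1-strongly log-concave with mean $u$, so
$$\mathbb E\,e^{-\langle u,G\rangle/2+3|u|^2/8}\le1.$$
Cauchy–Schwarz now yields $\mathbb E[1_{\mathcal G}(G)e^{|u|^2/8}]\le e^{3nLs/2}$.

To remove the indicator, define $u'$ using the same $Y$ and an independent copy $G'$ of $G$. For fixed $Y$, the quantity $|u|$ is a 1-Lipschitz function of $G$. Gaussian concentration gives $\mathbb Ee^{(|u|-|u'|)^2/8}\le\sqrt2$. Using $|u|^2\le2|u'|^2+2(|u|-|u'|)^2$ and Cauchy–Schwarz again, we get
$$\tfrac34\,\mathbb Ee^{|u|^2/32}\le\mathbb E\big[1_{\mathcal G}(G')e^{|u|^2/32}\big]\le2^{1/4}e^{3nLs/4}.$$
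Thus $\mathbb Ee^{|u|^2/32}\le e^{nLs+1}$. The variational inequality for relative entropy gives (a).

(b) Take $s=s_0$, and let $D=\{p\ge Rp_s\}$ for some $R>0$. Fix $x\in D$. With probability at least $1/4$, both $G\in\mathcal G$ and $\langle\nabla V_s(x),G\rangle\ge0$. In that case, convexity of $V_s$ and (3) give
$$Rp_s(x+sG)\le Rp_s(x)\le p(x)\le q(x+sG).$$
Hence $\nu(D)/4\le\nu_s(Rp_s\le q)\le e^3/R$. Choose $R=8e^3/\nu(A)$. Then $\nu_s(A)\ge\nu(A\setminus D)/R\ge\nu(A)^2/(16e^3)$. ∎

### 3.3 Reaching a Small Set from a Typical Input

**Proposition 1.** *Let $t\ge1$, and let $A$ be compact with $\nu(A)\ge e^{-t}$. For every $x$ outside a set of $\nu$-measure at most $e^{-t}$, there is $a\in A$ with*
$$\|x-a\|_0\le C(\rho n^2t\log n)^{1/3},\qquad\|x-a\|_1\le C\sqrt{\rho nt}.$$

We will pay for two things: passing from $\nu$ to a smoothed measure, and moving within the smoothed measure. More smoothing increases the first cost and decreases the second. Balancing them produces the cube root.

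For a parameter $\eta>0$, define the metric
$$d(x,x')=\tfrac12\big(\|x-x'\|_0+\|x-x'\|_1/\eta\big).$$
In the next two lemmas, $h$ is a bounded Borel function that is 1-Lipschitz for $d$. In particular, $|h(x+re_i)-h(x)|\le1$ for $|r|\le\eta$. We fix $0<\lambda\le1$ and $T\ge\max\{1,\lambda(\sup h-\inf h)\}$, and put
$$\Phi_s(h)=\frac1\lambda\log\int e^{\lambda h}d\nu_s.$$
For a bounded function $\psi$, we write $\bar\psi_i(x)=\eta^{-1}\int_0^\eta\psi(x+re_i)\,dr$. Then $\partial_i\bar\psi_i(x)=(\psi(x+\eta e_i)-\psi(x))/\eta$ almost everywhere.

**Lemma 4.** *For $0<s_0\le s_1$,*
$$\Phi_{s_0}(h)\le\Phi_{s_1}(h)+C\big(T\log(s_1/s_0)+nLs_1+ns_1^2/\eta^2\big).$$

*Proof.* Let $\varphi=e^{\lambda h}$ and $\psi_i=e^\lambda\bar\varphi_i$. Then
$$0\le\psi_i-\varphi\le7\lambda\varphi,\qquad|\partial_i\psi_i|\le5\lambda\varphi/\eta.$$
Convexity of $V_s$ gives $\partial_i^2p_s\le(\partial_iV_s)^2p_s$. Integrating by parts,
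$$\begin{aligned}-\int\varphi\,\partial_i^2p_s&=\int(\psi_i-\varphi)\,\partial_i^2p_s+\int\partial_i\psi_i\,\partial_ip_s\\&\le10\lambda\int\varphi\big((\partial_iV_s)^2+\eta^{-2}\big)p_s.\end{aligned}$$
The probability measure proportional to $\varphi\nu_s$ has relative entropy at most $T$ with respect to $\nu_s$. Sum over $i$, and use $\partial_sp_s=s\Delta p_s$ together with Lemma 3(a). This gives
$$-\frac d{ds}\Phi_s(h)\le C\Big(\frac Ts+nL+\frac{ns}{\eta^2}\Big).$$
Integrating in $s$ proves the lemma. ∎

**Lemma 5.** *For $0<\sigma\le\min(\eta,1)$,*
$$\Phi_{\sqrt2\sigma}(h)-\int h\,d\nu_{\sqrt2\sigma}\le C\left[\lambda n+T+\sqrt{nT\log\Big(2+\frac\rho{\sigma^2}\Big)}+\sqrt{\rho T}\left(\frac{\sqrt{T+nL\sigma}}\sigma+\frac{\sqrt n}\eta\right)\right].$$

*Proof.* Put $\tilde h(x)=\mathbb Eh(x+\sigma G)$. This function is smooth and 1-Lipschitz for $d$. Replacing one coordinate $g$ of $G$ by $g'$ changes $h(x+\sigma G)$ by at most $(1+|g-g'|)/2$. This has two consequences.

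- Gaussian integration by parts gives $|\partial_i\tilde h|\le1/\sigma$.
- Reveal the coordinates of $G$ one at a time. By symmetrization, each martingale difference has conditional exponential moment at most $\mathbb E\cosh(\lambda(1+|g-g'|)/2)\le e^{C\lambda^2}$. Hence $\mathbb Ee^{\lambda h(x+\sigma G)}\le e^{\lambda\tilde h(x)+C\lambda^2n}$.

Let $f$ be the probability density with respect to $\nu_\sigma$ that is proportional to $e^{\lambda\tilde h}$. Its relative entropy is at most $T$. By the second consequence and Jensen's inequality,
$$\Phi_{\sqrt2\sigma}(h)\le\Phi_\sigma(\tilde h)+C\lambda n\le\int\tilde hf\,d\nu_\sigma+C\lambda n.$$
Since $\int\tilde h\,d\nu_\sigma=\int h\,d\nu_{\sqrt2\sigma}$, it remains to bound $\int\tilde h(f-1)\,d\nu_\sigma$.

Let $f_r$ be the evolution of $f$ under the semigroup with generator $\Delta-\nabla V_\sigma\cdot\nabla$. Write $g_r=\log f_r$, and define
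$$H(r)=\int f_rg_r\,d\nu_\sigma,\qquad I(r)=\int f_r|\nabla g_r|^2d\nu_\sigma.$$
The potential is smooth and convex with bounded Hessian, and $f$ is smooth and bounded between positive constants. The measure $\nu_\sigma$ satisfies $\mathrm{LSI}(\rho+\sigma^2)$, and hence $\mathrm{LSI}(2\rho)$. The standard Bakry–Émery calculus [25, Chapter 5] gives
$$H'=-I,\qquad-I'\ge2\int f_r\|\nabla^2g_r\|_{HS}^2\,d\nu_\sigma,\qquad H\le\rho I.$$
It follows that $H(r)\le Te^{-r/\rho}$, and that
$$\int_0^\infty I\le T,\qquad\int_0^\infty\sqrt I\le\int_0^\infty-H'\sqrt{\rho/H}\le2\sqrt{\rho T}. \tag{4}$$
With the weight $W(r)=r(1+r/\rho)$, integration by parts gives $\int_0^\infty(-I')W\le\int_0^\infty IW'\le3T$. By Cauchy–Schwarz,
$$\int_{\sigma^2}^\infty\sqrt{-I'}\le\sqrt{3T\log(1+\rho/\sigma^2)}. \tag{5}$$

We now bound the derivative
$$v(r)=\frac d{dr}\int\tilde hf_r\,d\nu_\sigma=\sum_i\int\tilde h\,\partial_i(p_\sigma\partial_if_r)\,dx$$
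in two ways. First, integration by parts gives $|v|\le\sqrt{nI}/\sigma$. So $\int_0^{\sigma^2}|v|\le\sqrt{nT}$.

Second, split $\tilde h$ into its average over $[x,x+\eta e_i]$ and a remainder bounded by 1. Integrating the averaged part by parts shows that
$$\Big|\int\tilde h\,\partial_iw\Big|\le\int\big(|\partial_iw|+|w|/\eta\big)$$
whenever $w$ and $\partial_iw$ are integrable. Apply this to $w=p_\sigma\partial_if_r$, for which
$$\partial_iw=p_\sigma f_r\big(\partial_i^2g_r+(\partial_ig_r)^2-\partial_iV_\sigma\,\partial_ig_r\big).$$
Sum over $i$ and use Cauchy–Schwarz. Since $H(r)\le T$, Lemma 3(a) applies to $f_r\nu_\sigma$, and we obtain
$$|v|\le\sqrt{-nI'}+I+\sqrt I\left(\frac{C\sqrt{T+nL\sigma}}\sigma+\frac{\sqrt n}\eta\right).$$
Integrate this over $[\sigma^2,\infty)$ using (4) and (5). Since $f_r\to1$ in $L^1(\nu_\sigma)$, the lemma follows. ∎

*Proof of Proposition 1.* The points that satisfy the conclusion form a closed set. By inner regularity, it suffices to show that every compact $B$ with $\nu(B)\ge e^{-t}$ contains such a point. Set
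$$T=8t+24,\qquad k=(\rho L^2n^2T)^{1/3}.$$
If $k>n$, the Hamming bound is automatic. The logarithmic Sobolev inequality places $A$ and $B$ within Euclidean distance $C\sqrt{\rho t}$, which gives the $\ell_1$ bound.

Suppose that $k\le n$. Then $k\ge L^2T$ and $k^2\ge L^2nT$. Choose
$$s_0=\frac1{nL},\qquad\sigma=\frac k{nL},\qquad\eta=\frac{\sqrt{k/n}}L,$$
so that $s_0\le\sigma\le\eta\le1$. Let $D=d(A,B)$, which is attained because $d$ is lower semicontinuous. We claim that $D\le Ck$.

We may assume that $D\ge k$. Put $h=\min(d(\cdot,A),D)$ and $\lambda=T/D\le1$. Apply Lemma 4 with $s_1=\sqrt2\sigma$, followed by Lemma 5. Every error term is $O(k)$, because
$$T\log n\le k,\qquad nL\sigma=\frac{n\sigma^2}{\eta^2}=k,\qquad\lambda n\le k,\qquad nT\log n\le k^2,$$
$$\frac\rho{\sigma^2}=\frac kT\le n,\qquad\frac{\rho Tk}{\sigma^2}=\frac{\rho Tn}{\eta^2}=k^2.$$
The same applies to $-h$. Adding the two estimates cancels the means, and gives
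$$\Phi_{s_0}(h)+\Phi_{s_0}(-h)\le Ck.$$

By Lemma 3(b), both $A$ and $B$ have $\nu_{s_0}$-measure at least $e^{-2t-6}=e^{-T/4}$. Since $h=D$ on $B$ and $h=0$ on $A$, we have $\Phi_{s_0}(h)\ge3D/4$ and $\Phi_{s_0}(-h)\ge-D/4$. This proves the claim.

A closest pair of points therefore has Hamming distance at most $Ck$, and $\ell_1$ distance at most $Ck\eta=C\sqrt{\rho nT}$. ∎

### 3.4 Completing the Attack

*Proof of Theorem 2.* The centered measure $\nu$ is supported in the ball of radius $R=2n^3$. The probability measure $\nu'$ proportional to $e^{-|x|^2/(2R^2)}\nu$ satisfies $\nu'\le e^{1/2}\nu$, and it is $R^{-2}$-strongly log-concave. By Caffarelli's contraction theorem [26], it is the image of $\gamma$ under an $R$-Lipschitz map $S_0:\mathbb R^n\to\Omega$. Set
$$S=(1-1/n)S_0,\qquad\tau=\frac1{Ln^{3/2}}.$$

For a unit vector $\theta$, Jensen's inequality gives $\mathbb E\ell(G)\ge\ell(\theta)/\sqrt{2\pi}$. By (2), the set $K$ thus contains the ball of radius $1/L$. Hence $b=n\tau\zeta$ always belongs to $K\subset\Omega$, and
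$$S(G)+\tau\zeta=(1-1/n)S_0(G)+b/n\in\Omega.$$
For $b\in K$, convexity gives $V((1-1/n)x+b/n)\le V(x)+2$. The Jacobian of this map of $x$ is at least $1/4$. Therefore the measure $\alpha$ of Lemma 1 satisfies $\alpha\le4e^{5/2}\nu$.

Lemma 1 now applies with $M\le n^C$, and gives $y$ with $\nu(B_{\{y\}})\ge n^{-Cm}$. Since $2\tau\le1/n$ and $\nu\le2\mu$, this proves (b).

For (a), apply Proposition 1 to $A=B_{\{y\}}$, with $t=Cm\log n$ and $\rho=C\kappa\log n$. Outside a set of $\mu$-measure at most $e^{-t}+2n^{-4}\le1/n$, an input can be moved into $A$ within the budget (1). A further $m$ changes, each of size at most $1/n$, make its output exactly $y$. As $m\le n$, these changes only affect the constants in (1). ∎

*Proof of Theorem 3.* Keep the classes whose $\nu$-measure is at least $2^{-m}n^{-2}$. The others have total $\mu$-measure at most $n^{-2}+2n^{-4}$.

In each kept class, choose a compact subset of $\Omega$ carrying at least half of its $\nu$-measure. Apply Proposition 1 to these subsets with $t=\log(2^{m+1}n^2)\le Cm\log n$. The union of their exceptional sets has $\nu$-measure at most $n^{-2}$. Together with the complement of $\Omega$, it has $\mu$-measure at most $1/n$. ∎

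We can now return to the attack of [1], which copies the output of another input. Call a valid input $z$ *$\varepsilon$-regular* if every vector within $\ell_\infty$ distance $\varepsilon$ of $F(z)$ is the output of a valid input that differs from $z$ in at most $m$ coordinates. For a ReLU network, this holds for small $\varepsilon$ at every interior point of the support near which $F$ is affine of rank $m$.

**Corollary 1.** *Let $\mu$ be $\kappa$-conditioned, let $m\le n$, and let $F:\operatorname{supp}\mu\to[-R,R]^m$ be Borel. Let $0<\varepsilon\le R$, and suppose that a Borel set of probability at least $1-\delta$ consists of $\varepsilon$-regular inputs. With probability at least $1-\delta-2/n$, there is a valid $z$ with $F(z)=F(X')$ and*
$$\|z-X\|_0\le C\big(\kappa mn^2\log(3R/\varepsilon)\big)^{1/3}\log n.$$

*Proof.* Divide $[-R,R]^m$ into at most $(3R/\varepsilon)^m$ cubes of side at most $\varepsilon$. Classify the given regular inputs by the cube containing their output, and put all other inputs into one additional class. With the stated probability, $X'$ is one of the given regular inputs and Theorem 3 moves $X$ into its class. The resulting input is $\varepsilon$-regular, so $m$ more changes give the output $F(X')$. ∎

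The corollary needs only local invertibility. No path has to be followed, so the failures discussed in [1] do not arise.

## 4 Implications for Mitigations

Shamir et al. conjectured that piecewise linearity alone leads to targeted attacks of low Hamming distance. For exact outputs chosen by the attacker, this needs an additional hypothesis such as that of Corollary 1.

**Proposition 2.** *Let $X,X'$ be independent and uniform on $[0,1]^n$. There is a ReLU network with one hidden layer of width $3n$ and two outputs such that, with probability $1-o(1)$, every $z\in\mathbb R^n$ with $F(z)=F(X')$ satisfies $\|z-X\|_0\ge n/3$.*

*Proof.* Put $\delta=n^{-2}$. Let $r(u)$ be 0 for $u\le\frac12-\delta$, 1 for $u\ge\frac12+\delta$, and linear in between. Let $b(u)=\max(0,\delta-|u-\frac12|)$. Both functions are combinations of the same three ReLUs. Define
$$F(x)=\Big(\sum_i2^ir(x_i),\ \sum_ib(x_i)\Big).$$
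With probability $1-o(1)$, the second output of $X'$ is zero. Then $F(z)=F(X')$ forces $r(z_i)\in\{0,1\}$ for every $i$, and the first output forces $r(z_i)=r(X_i')$. So $z$ must differ from $X$ wherever $X$ and $X'$ lie on opposite sides of $1/2$. With probability $1-o(1)$ there are at least $n/3$ such coordinates. ∎

On $\kappa$-conditioned data, our theorems do confirm that changes of architecture or training cannot remove sparse attacks when $\kappa m\ll n/\log^3n$. Theorem 2 applies after adversarial training and after any continuous preprocessing. It also applies to any hidden layer of width $m$, in which case no later layer can distinguish the modified inputs. Theorem 3 covers all deterministic measurable classifiers, including those with discontinuous filters. Randomized defenses are outside its scope.

Rejecting invalid inputs does help. For the linear map of Theorem 1, it raises the required distance from $m$ to about $(\kappa mn^2)^{1/3}$. On $\kappa$-conditioned data it cannot achieve more than this, apart from logarithmic factors, because all the adversarial examples in Theorems 2 and 3 are valid.

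## 5 Conclusions and Open Problems

For $\kappa$-conditioned data and $m\le n/2$, the worst-case Hamming distance to a best common output of a continuous network is $\min\{n,(\kappa mn^2)^{1/3}\}$, up to logarithmic factors. The same quantity governs targeted attacks on $2^m$ classes. In our proof, exactness itself costs the $m$ coordinates predicted in [1]. The rest of the budget is spent on reaching an input from which those $m$ changes work.

Several questions remain.

1. What is the correct power of $\log n$? Our upper and lower bounds differ by a factor $O(\log^2n)$.
2. Can the common output and the perturbations be found efficiently from samples and a description of the network?
3. Can the same perturbation also have a nearly optimal Euclidean norm?
4. Which individual log-concave distributions allow the smaller distance $\sqrt{mn}$?
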